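# Smoothness Limits the Order of Newton's Method for Constrained Best Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best approximation to a reference function $x^0\in L^2[0,1]$ by nonnegative functions with $n$ prescribed moments can be computed by a superlinearly convergent Newton method. We determine how high an order can be guaranteed at all regular solutions. We treat linearly independent analytic moment functions with a positive linear combination, for which $d$ denotes the largest odd integer below $n$, and systems of at least $d+3$ B-splines of degree $d$ with simple knots. For $1<s\le d$, every $x^0\in C^s$ has a right-hand side for which the order is at most $1+1/s$ from an open set of starting points. A dense set of $x^0\in C^s$ has exactly this worst-case order. For $x^0=0$ and $d\ge2$, the worst-case order for B-splines, polynomials and trigonometric polynomials is exactly $1+1/d$. Finally, for $d\ge 2$, a concave modulus of continuity admits a reference function with a quadratic error estimate at every regular solution if and only if it is weaker than Lipschitz continuity.

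**AMS subject classifications.** 49M15, 41A29, 65D07, 90C25

## 1 Introduction

We consider the best interpolation problem

$$\min\Big\{\tfrac12\|x-x^0\|_2^2\ \Big|\ x\in L^2[0,1],\ x\ge0,\ \int_0^1 x\,a\,dt=b\Big\},\tag{1}$$

where $x^0\in L^2[0,1]$ is a reference function, $a=(a_1,\dots,a_n)^T$ is continuous, and $b\in\mathbb R^n$. Put $u_\lambda:=x^0+\lambda^Ta$. The function $(u_{\lambda^*})_+$ solves (1) whenever $\lambda^*$ solves

$$F(\lambda):=\int_0^1(u_\lambda)_+\,a\,dt=b.\tag{2}$$

The generalized Newton method [9, 12] for (2) is

$$V(\lambda^+-\lambda)=b-F(\lambda),\qquad V\in\partial F(\lambda),\tag{3}$$

where $\partial F$ is Clarke's generalized Jacobian. If the $a_i$ are B-splines of degree $d$, then (1) asks for an interpolant whose derivative of order $d+1$ is nonnegative and closest to $x^0$. The case $d=1$, $x^0=0$ is convex best interpolation. Trigonometric moments with $x^0=0$ give $L^2$ spectral estimation.

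For convex best interpolation, the method is due to Irvine, Marin and Smith [8], and Dontchev, Qi and Qi [6] proved its quadratic convergence. H.-D. Qi [10] extended it to (1), with monomials and B-splines as model cases, and obtained superlinear convergence from a theorem of Ralph on semismooth integrals. He noted that strong semismoothness would give a quadratic rate, and raised the question of extending Ralph's argument to that property.

Later work gave sufficient conditions and individual counterexamples. Qi and Yin [13] proved strong semismoothness when the expression under the plus sign is affine in $t$, and showed that it can fail for a quadratic expression. General integral functions were studied by Qi, Shapiro and Ling [11]. For spectral estimation of degree $N$, Yin, Ling and Qi [15] proved that the order is at least $1+1/(2N)$. These results leave open whether some favourable choice of smooth $a$ and $x^0$ makes the method fast for all $b$.

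To describe our answer, call $\lambda^*$ *regular* if $\int_{\{u_{\lambda^*}>0\}}aa^Tdt$ is positive definite. The *order* of a sequence $\lambda^k\to\lambda^*$ is the supremum of all $p$ with $\|\lambda^{k+1}-\lambda^*\|=O(\|\lambda^k-\lambda^*\|^p)$. Let $\operatorname{ord}(x^0)$ be the infimum of the orders of all Newton sequences that converge to a regular solution, as $b$ varies. For the analytic and spline systems of Assumption 2.1, we prove

$$\max_{x^0\in C^s[0,1]}\operatorname{ord}(x^0)=1+\frac1s,\qquad 1<s\le d.\tag{4}$$

Thus more smoothness forces a lower worst-case order. The inequality "$\le$" concerns every step of every Newton sequence from an open set of starting points, and it persists under damping.

For $x^0=0$ and $d\ge2$, we find the exact worst-case order $1+1/d$ for splines, polynomials and trigonometric polynomials. For the full trigonometric system of degree $N\ge2$ this is $1+1/(2N-1)$, which improves the order in [15] and is best possible. We also construct one sawtooth series whose addition to any Lipschitz reference function gives quadratic convergence at every regular solution. Its modulus of continuity can be arbitrarily close to Lipschitz.

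Several ideas come from elsewhere. Estimating the order of a semismooth Newton method by the measure of sublevel sets is a known technique; see Ulbrich [14]. The principle that regular occupation measures require irregular functions is due to Berman [2]; see also [7]. It underlies regularization by noise for differential equations [5]. The moment computation in Lemma 4.1 uses Berman's local nondeterminism [3], and Lemma 5.1 is a deterministic relative of the bounds on Brownian local times along curves in [1].

Section 2 derives a formula for the Newton error. Section 3 proves the lower bound on the error, and Section 4 shows that its exponent is sharp. Section 5 treats quadratic convergence, and Section 6 lists remaining questions.

## 2 Newton's Method and Its Error

We write $\|\cdot\|$ for the Euclidean norm, set $M:=\max_t\|a(t)\|$, and fix an everywhere finite representative of $x^0$. For $s>1$ and $m=\lceil s\rceil$, a function is of class $C^s$ if its derivative of order $m-1$ is Hölder continuous with exponent $s-m+1$. For integer $s$, this class contains the $s$ times continuously differentiable functions.

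**Assumption 2.1** *One of the following holds.*

*(A) The functions $a_1,\dots,a_n$, $n\ge2$, are real analytic in a neighborhood of $[0,1]$ and linearly independent, and some linear combination of them is positive on $[0,1]$. Then $d$ is the largest odd integer with $d\le n-1$, $I_0:=(0,1)$, and $Z$ is the set of zeros of the Wronskian $\det(a,a',\dots,a^{(n-1)})$ in $[0,1]$.*

*(B) The functions $a_i=B_i$ are the B-splines of degree $d\ge1$ with knots $0=t_1<\dots<t_{n+d+1}=1$, and $n\ge d+3$. Then $I_0:=(t_{d+2},t_n)$, and $Z$ is the set of knots.*

This assumption is in force throughout. The set $Z$ is finite, since the Wronskian of independent analytic functions does not vanish identically.

In case (B) we use two standard facts [4]. The function $B_i$ is positive on $(t_i,t_{i+d+1})$ and zero elsewhere. The B-splines that do not vanish on a knot interval are linearly independent there. In particular, on a knot interval in $I_0$ they span all polynomials of degree at most $d$.

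In both cases $a$ is Lipschitz, $a\ne0$ on $(0,1)$, and

$$a(\tau),a'(\tau),\dots,a^{(d)}(\tau)\ \text{ are linearly independent for }\tau\in I_0\setminus Z.\tag{5}$$

Regularity is a mild requirement. A solution of (2) is regular exactly when $b\neq0$ in case (A), and exactly when all $b_i>0$ in case (B).

Let $\mathcal V(\lambda)$ be the set of matrices $\int_0^1\theta\,aa^Tdt$, where $\theta$ is measurable, $0\le\theta\le1$, $\theta=1$ on $\{u_\lambda>0\}$, and $\theta=0$ on $\{u_\lambda<0\}$. It contains the matrices used in [8, 10].

**Lemma 2.2** *For every $\lambda$, $\partial F(\lambda)\subseteq\mathcal V(\lambda)$.*

**Proof.** Dominated convergence gives

$$F'(\lambda;h)=\int_{\{u_\lambda>0\}}(h^Ta)\,a\,dt+\int_{\{u_\lambda=0\}}(h^Ta)_+\,a\,dt.$$

If $F$ is differentiable at $\lambda$, then $F'(\lambda)h=\frac12(F'(\lambda;h)-F'(\lambda;-h))$. Hence $F'(\lambda)\in\mathcal V(\lambda)$, with $\theta=\frac12$ on $\{u_\lambda=0\}$.

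If $\lambda^k\to\lambda$, any corresponding weights $\theta_k$ have a weak\* convergent subsequence in $L^\infty$. They converge pointwise to $1$ on $\{u_\lambda>0\}$ and to $0$ on $\{u_\lambda<0\}$. So all limits of Jacobians belong to the convex set $\mathcal V(\lambda)$. $\square$

From now on we allow any $V\in\mathcal V(\lambda)$ in (3). All our upper and lower bounds hold for every choice.

**Lemma 2.3** *Let $\lambda^*$ be regular, $b=F(\lambda^*)$ and $u=u_{\lambda^*}$. There is $\beta>0$ such that the following holds for all sufficiently small $h$. The point $\lambda=\lambda^*+h$ is regular, and every $V\in\mathcal V(\lambda)$ satisfies $\beta I\preceq V\preceq M^2I$ and*

$$Vh-F(\lambda)+b=\int_0^1w\,a\,dt,\tag{6}$$

*where $0\le w\le|u|$, $w=|u|$ on $\{uu_\lambda<0\}$, and $w=0$ on $\{uu_\lambda>0\}$. The Newton iterate satisfies*

$$\|\lambda^+-\lambda^*\|\le\beta^{-1}M^2\,\|h\|\ \operatorname{meas}\{0<|u|\le M\|h\|\}=o(\|h\|).\tag{7}$$

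**Proof.** By monotone convergence, $\int_{\{u>\delta\}}aa^Tdt\succeq\beta I$ for some $\delta,\beta>0$. If $M\|h\|<\delta$, then $u_\lambda>0$ on $\{u>\delta\}$. This gives the regularity of $\lambda$ and the lower bound on $V$. The upper bound is immediate.

Since $(u_\lambda)_+=\theta(u+h^Ta)$, formula (6) holds with $w=u_+-\theta u$, which has the stated properties. In particular, $w$ vanishes unless $0<|u|\le|h^Ta|$. The left side of (6) equals $V(\lambda^+-\lambda^*)$, and (7) follows. $\square$

## 3 Smoothness and Slow Convergence

A flat zero of $u$ can make one Newton step slow. To make all steps slow, we must ensure that the new error again changes the sign of $u$ near that zero, and that the other zeros do not cancel its effect.

### 3.1 An Invariant Cone

We treat the more general iteration

$$\lambda^+=\lambda+\alpha\Delta,\qquad 0<\alpha\le1,\qquad \|V\Delta+F(\lambda)-b\|\le\Gamma\|F(\lambda)-b\|^2,\qquad V\in\mathcal V(\lambda).\tag{8}$$

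Method (3) has $\alpha=1$ and $\Gamma=0$. The damped method of [10, Algorithm 4.17] solves $(V+\|F(\lambda)-b\|I)\Delta=b-F(\lambda)$. Near a regular solution it satisfies (8) with $\Gamma=1/\beta$.

**Definition 3.1** *Let $0<\gamma<1$. A regular point $\lambda^*$ is $\gamma$-slow if there are a nonempty open cone $\mathcal K$, a constant $c>0$ and, for each $\Gamma\ge0$, a radius $r_0>0$ with the following property. Every sequence generated by (8) with $b=F(\lambda^*)$, $\lambda^0-\lambda^*\in\mathcal K$ and $\|\lambda^0-\lambda^*\|<r_0$ satisfies*

$$\|\lambda^{k+1}-\lambda^*\|\ge c\,\|\lambda^k-\lambda^*\|^{1+\gamma}>0\qquad\text{for all }k\ge0.\tag{9}$$

Iterating (9) gives $\|\lambda^k-\lambda^*\|\ge\exp(-C(1+\gamma)^k)$. So the R-order is also at most $1+\gamma$.

For $t\in(0,1)$ put $z(t):=a(t)/\|a(t)\|$. Given $\tau\in(0,1)$ and $\eta>0$, let

$$E_\eta:=\{t\in(0,1)\mid \|z(t)-z(\tau)\|\ge\eta\}.$$

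**Lemma 3.2** *Let $\lambda^*$ be regular, $u=u_{\lambda^*}$, $\tau\in(0,1)$ and $0<\gamma<1$. Suppose that*

*(i) $\int_{E_\eta}(\|a\|/|u|)^\gamma dt<\infty$ for every $\eta>0$;*

*(ii) there is $c_0>0$ such that, for each neighborhood $U$ of $\tau$ and all sufficiently small $\epsilon>0$,*

$$\int_{U\cap\{-\epsilon<u<0\}}|u|\,dt\ge c_0\,\epsilon^{1+\gamma}.$$

*Then $\lambda^*$ is $\gamma$-slow.*

**Proof.** Put $z_0=z(\tau)$, $\kappa=\beta/(4M^2)\le\frac14$ and $\eta=\kappa/2$. Define the open convex cone

$$\mathcal K:=\{h\mid z_0^Th>\kappa\|h\|\}.$$

Choose a neighborhood $U\subset(0,1)\setminus E_\eta$ of $\tau$ on which $\|a\|\ge a_*:=\|a(\tau)\|/2$. Let $h=\lambda-\lambda^*\in\mathcal K$, let $r=\|h\|$ be small, and take $w$ from (6).

On $U$ we have $h^Ta\ge\epsilon:=a_*\kappa r/2$. Therefore $w=|u|$ on $U\cap\{-\epsilon<u<0\}$, and (ii) gives

$$\rho:=\int_{(0,1)\setminus E_\eta}w\,\|a\|\,dt\ge c_1r^{1+\gamma}$$

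with a constant $c_1>0$. Because $w\ge0$, the integral of $wa$ over $(0,1)\setminus E_\eta$ differs from $\rho z_0$ by at most $\eta\rho$. On the remaining set, (i) and dominated convergence give

$$\Big\|\int_{E_\eta}wa\,dt\Big\|\le M^2r^{1+\gamma}\int_{E_\eta\cap\{|u|\le r\|a\|\}}\Big(\frac{\|a\|}{|u|}\Big)^\gamma dt=o(r^{1+\gamma}).$$

The residual allowed in (8) is at most $\Gamma M^4r^2=o(r^{1+\gamma})$. Consequently there is $r_0\le1$ such that, for $r<r_0$, the vector $\hat h:=h+\Delta$ satisfies

$$V\hat h=\rho\,(z_0+\zeta),\qquad\|\zeta\|\le2\eta=\kappa.$$

The bounds on $V$ now yield

$$z_0^T\hat h\ge\rho\Big(\frac1{M^2}-\frac\kappa\beta\Big)=\frac{3\rho}{4M^2},\qquad \kappa\|\hat h\|\le\frac{2\kappa\rho}{\beta}=\frac{\rho}{2M^2}.$$

Thus $\hat h\in\mathcal K$. By (7) and the residual bound, we may decrease $r_0$ so that also $\|\hat h\|\le r/2$.

The new error $h^+=(1-\alpha)h+\alpha\hat h$ therefore lies in $\mathcal K$, has norm at most $r$, and satisfies

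$$\|h^+\|\ge z_0^Th^+\ge\min\Big\{\kappa,\frac{3c_1}{4M^2}\Big\}\,r^{1+\gamma}.$$

Induction proves (9). $\square$

### 3.2 Flat Zeros

Condition (ii) is needed at all small scales. It follows from an argument of Landau–Kolmogorov type.

**Lemma 3.3** *Let $s>1$ and $m=\lceil s\rceil$. Suppose that $u\in C^s[\tau,\tau+\delta]$, that $u^{(i)}(\tau)=0$ for $0\le i<m$, and that $u<0$ on $(\tau,\tau+\delta]$. Then condition (ii) holds with $\gamma=1/s$.*

**Proof.** Let $v=-u$ on $[\tau,\tau+\delta]$ and $v=0$ on $(-\infty,\tau]$. This function is of class $C^s$. For small $\epsilon$, let $T$ be the first point with $v(T)=\epsilon$. Then $0<v<\epsilon$ on $(\tau,T)$, and $T\to\tau$ as $\epsilon\to0$.

Fix $t\le T$, and let $p$ be the Taylor polynomial of $v$ at $t$ of degree $m-1\ge1$. On $[t-\epsilon^{1/s},t]$ we have $0\le v\le\epsilon$ and $|v-p|\le C\epsilon$. Markov's inequality for polynomials gives $|v'(t)|=|p'(t)|\le C'\epsilon^{1-1/s}$. Hence

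$$\frac{\epsilon^2}2=\int_\tau^Tvv'\,dt\le C'\epsilon^{1-1/s}\int_\tau^Tv\,dt.\qquad\square$$

### 3.3 Osculating Spaces

Fix an integer $m$ with $2\le m\le d$. Let

$$O_\tau:=\operatorname{span}\{a(\tau),\dots,a^{(m-1)}(\tau)\},$$

and let $P_\tau$ be the orthogonal projection onto $O_\tau^\perp$. Moving $\lambda$ along $O_\tau^\perp$ leaves the derivatives of $u_\lambda$ at $\tau$ of order below $m$ unchanged. The next lemma will let us use these directions to obtain condition (i).

**Lemma 3.4** *Let $0<\gamma<1/(m-1)$. For all but countably many $\tau\in I_0\setminus Z$,*

$$\int_{E_\eta}\|P_\tau z(t)\|^{-\gamma}dt<\infty\qquad\text{for every }\eta>0.\tag{10}$$

**Proof.** *Case (B).* Let $\tau\in(t_j,t_{j+1})$, where $d+2\le j\le n-1$. The space $O_\tau^\perp$ contains a vector $\mu$ with $\mu^Ta=(t-\tau)^m$ on $[t_j,t_{j+1}]$. It also contains the unit vectors $e_i$ with $i<j-d$ or $i>j$. The sum of the corresponding $B_i$ is positive on $(0,t_j)\cup(t_{j+1},1)$.

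Thus $P_\tau z(t)\ne0$ for $t\ne\tau$. Since $z$ is continuous and is constant on the first and last knot intervals, $\|P_\tau z\|$ is bounded away from zero on $E_\eta$.

*Case (A).* The projection $P_\tau$ depends analytically on $\tau\in[0,1]\setminus Z$. We claim that for such $\tau$ and each $y\notin\mathbb Ra(\tau)$ there is $c>0$ with

$$\|P_\sigma y\|\ge c|\sigma-\tau|^{m-1},\qquad\|P_\sigma-P_\tau\|\ge c|\sigma-\tau|\qquad\text{for }\sigma\text{ near }\tau.\tag{11}$$

Define the analytic vector function $\xi$ near $\tau$ by $\xi^Ta^{(i)}=\delta_{im}$ for $0\le i\le n-1$. Then $\xi(\sigma)\in O_\sigma^\perp$. Repeated differentiation gives

$$(\xi^{(j)})^Ta^{(i)}=0\quad(i+j<m),\qquad(\xi^{(j)})^Ta^{(i)}=(-1)^j\quad(i+j=m).$$

If $y\notin O_\tau$, the first bound in (11) follows by continuity. Otherwise $y=\sum_{i\le l}c_ia^{(i)}(\tau)$ with $c_l\ne0$ and $1\le l\le m-1$. In that case $\xi(\sigma)^Ty$ has a zero of exact order $m-l$ at $\tau$, and $\|P_\sigma y\|\ge|\xi(\sigma)^Ty|/\|\xi(\sigma)\|$. This proves the first bound. The same computation with $y=a^{(m-1)}(\tau)$ proves the second.

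Call $(t,\tau)\in[0,1]^2$ *exceptional* if $\tau\notin Z$, $a(t)\notin\mathbb Ra(\tau)$ and $O_t\subseteq O_\tau$. We show that there are only countably many exceptional pairs. For each fixed $t\in Z$, the corresponding values of $\tau$ are isolated, by (11) with $y=a(t)$.

Now let $(t,\tau)$ be exceptional with $t\notin Z$, and suppose that other exceptional pairs $(t'_k,\tau_k)$ converge to it. Comparing dimensions gives $P_t=P_\tau$, and $P_{t'_k}=P_{\tau_k}$ for large $k$. Hence

$$c|t'_k-t|\le\|P_{t'_k}-P_t\|=\|P_{\tau_k}-P_\tau\|\le C|\tau_k-\tau|.$$

In particular $\tau_k\neq\tau$. By (11) and the Taylor expansion of $a(t)$ about $t'_k$,

$$c|\tau_k-\tau|^{m-1}\le\|P_{\tau_k}a(t)\|=\|P_{t'_k}a(t)\|\le C|t'_k-t|^m\le C'|\tau_k-\tau|^m.$$

This is impossible for large $k$. So these pairs are isolated as well, and the exceptional pairs are countable.

Take $\tau\in I_0\setminus Z$ that is not the second entry of an exceptional pair. The positive combination in (A) excludes $z(t)=-z(\tau)$. Therefore $a(t)\notin\mathbb Ra(\tau)$ on the closure of $E_\eta$. Every zero of the analytic function $t\mapsto P_\tau a(t)$ in this compact set then has order at most $m-1$. There are finitely many such zeros, and $\gamma(m-1)<1$. This proves (10). $\square$

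We also need a direction that secures regularity and the correct sign.

**Lemma 3.5** *Let $\tau\in I_0\setminus Z$. There is $\mu\in O_\tau^\perp$ with $\mu^Ta^{(m)}(\tau)<0$ such that, for each $\bar\lambda$, the point $\bar\lambda+R\mu$ is regular for all sufficiently large $R$.*

**Proof.** By (5), choose $\mu\in O_\tau^\perp$ so that $q=\mu^Ta$ has $q^{(m)}(\tau)<0$. We modify $\mu$, if necessary, to make $G:=\int_{\{q>0\}}aa^Tdt$ positive definite.

In case (A), it suffices that $q$ be positive somewhere. For odd $m$ this holds just to the left of $\tau$. For even $m$ we have $m\le d-1\le n-2$. We can then add to $\mu$ a suitable multiple of a nonzero vector orthogonal to $a(\tau),\dots,a^{(m)}(\tau)$.

In case (B), add to $q$ a large multiple of the sum of the B-splines that vanish near $\tau$. Then $q$ is positive at the midpoint of every knot interval not containing $\tau$. Each B-spline is nonzero on one of these intervals, so local linear independence gives $G\succ0$.

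Finally, the sets $\{q>0,\ u_{\bar\lambda}+Rq>0\}$ increase to $\{q>0\}$ as $R\to\infty$. Their Gram matrices converge to $G$. $\square$

### 3.4 The Lower Bound

**Theorem 3.6** *Suppose Assumption 2.1 holds and $1<s\le d$. If $x^0\in L^2[0,1]$ is of class $C^s$ on some nondegenerate subinterval of $I_0$, then there is a $(1/s)$-slow point. In particular, $\operatorname{ord}(x^0)\le1+1/s$.*

**Proof.** Put $m=\lceil s\rceil$ and $\gamma=1/s$. Then $2\le m\le d$ and $\gamma<1/(m-1)$.

*Choice of $\tau$.* Let $\varphi=(x^0)^{(m-1)}$ on a compact interval $[t',t'']\subset I_0\setminus Z$ on which $x^0$ is of class $C^s$. Choose $L$ so that $\psi(t)=\varphi(t)-Lt$ satisfies $\psi(t')>\psi(t'')$. For each value strictly between these two, consider the last point where $\psi$ takes it. To the right of that point, $\psi$ is smaller. There are uncountably many such points, so by Lemma 3.4 one of them, $\tau$, satisfies (10). We have

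$$\varphi(t)-\varphi(\tau)\le L(t-\tau),\qquad \tau\le t\le t''.\tag{12}$$

*Condition (ii).* By (5), the set

$$\Lambda:=\{\lambda\mid u_\lambda^{(i)}(\tau)=0,\ 0\le i<m\}$$

is an affine space of dimension $n-m\ge1$, parallel to $O_\tau^\perp$. By Lemma 3.5 it contains a regular point with $\lambda^Ta^{(m)}(\tau)<-L$. Both properties persist on a relatively open ball $\mathcal B\subset\Lambda$. For $\lambda\in\mathcal B$, inequality (12) gives

$$u_\lambda^{(m-1)}(t)\le\big(L+\lambda^Ta^{(m)}(\tau)+o(1)\big)(t-\tau)<0\qquad\text{as }t\downarrow\tau.$$

Integrating $m-1$ times shows that $u_\lambda<0$ just to the right of $\tau$. Lemma 3.3 gives (ii) for every $\lambda\in\mathcal B$.

*Condition (i).* For fixed $t$, the function $\lambda\mapsto u_\lambda(t)/\|a(t)\|$ is affine on $\Lambda$, with gradient $P_\tau z(t)$. Integrating first in the direction of this gradient and using $\gamma<1$, we get

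$$\int_{\mathcal B}\Big(\frac{\|a(t)\|}{|u_\lambda(t)|}\Big)^\gamma d\lambda\le C\,\|P_\tau z(t)\|^{-\gamma},\tag{13}$$

where $C$ depends only on $\mathcal B$ and $\gamma$. Integrate (13) over $E_{1/k}$ for $k=1,2,\dots$. By (10) and Tonelli's theorem, (i) holds for almost every $\lambda\in\mathcal B$.

Any such point is $\gamma$-slow by Lemma 3.2. Newton sequences starting near it converge to it by (7), so (9) bounds their order. $\square$

Taking $x^0=0$ shows that *every* system of type (A) with $n\ge4$ has a right-hand side for which the order is at most $1+1/(n-2)$.

**Illustration with convex interpolation.** Let (B) hold with $d=1$. For $x^0=0$ the convergence is quadratic [6]. Suppose instead that, for some $3\le j\le n-1$ and $1<s\le2$, the function $x^0$ is of class $C^s$ on $J=[t_j,t_{j+1}]$ and lies somewhere above its chord on $J$. We show that a $(1/s)$-slow point again exists.

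For $\sigma$ near the slope of the chord, all maximizers of $x^0(t)-\sigma t$ on $J$ are interior. The maximum value is convex in $\sigma$, and where it is differentiable the maximizer $\tau$ is unique. We can therefore fix $\lambda_{j-1},\lambda_j$ so that $u_\lambda(\tau)=u_\lambda'(\tau)=0$ and $u_\lambda<0$ on $J\setminus\{\tau\}$. Lemma 3.3 gives (ii), and the integral in (i) is finite over $E_\eta\cap J$.

Large values of the remaining coordinates make $\lambda$ regular, as in Lemma 3.5. Let $P_\tau$ be the projection onto those coordinates. Then $\|P_\tau z(t)\|\ge c\operatorname{dist}(t,J)$, so integrating (13) over the complement of $J$ gives (i) for almost every choice in a ball. Lemma 3.2 applies.

For example, with $x^0(t)=t(1-t)$ the worst-case order is at most $3/2$ for every choice of knots with $n\ge4$.

## 4 Sharpness of the Order

### 4.1 Reference Functions of Class $C^s$

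By (7), we need a reference function for which all the functions $u_\lambda$ have small sublevel sets.

**Lemma 4.1** *Let $s>1$ and $f\in L^2[0,1]$. There are functions $g$ of arbitrarily small $C^s$ norm such that, with $x^0=f+g$, every $\lambda\in\mathbb R^n$ satisfies*

$$\operatorname{meas}\{|u_\lambda|\le\epsilon\}=O\big(\epsilon^{1/s}\log^3(1/\epsilon)\big)\qquad\text{as }\epsilon\downarrow0.$$

**Proof.** Take $\psi\in C_c^\infty(-1,2)$ with $\psi=1$ on $[0,1]$. Let the $X_{j,i}$ be independent and uniformly distributed on $[-1,1]$. For $\delta>0$ define

$$g(t):=\sum_{j\ge1}c_j\sum_{i\in\mathbb Z}X_{j,i}\,\psi(2^jt-i),\qquad c_j:=\delta j^{-2}2^{-js}.$$

For $l\le\lceil s\rceil$, the $l$th derivative of the $j$th summand is bounded by $Cc_j2^{jl}$. That summand therefore has $C^s$ norm at most $C'c_j2^{js}=C'\delta j^{-2}$. Hence $\|g\|_{C^s}=O(\delta)$, uniformly over all outcomes.

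Fix $\lambda$, a number $0<\epsilon\le\frac12$, and points $0=y_0<y_1<\dots<y_p\le1$. Let $j_l\ge1$ be the least integer with $2^{1-j_l}\le y_l-y_{l-1}$, and put $i_l=\lfloor2^{j_l}y_l\rfloor$. The function $\psi(2^{j_l}t-i_l)$ equals $1$ at $y_l$ and vanishes at $y_1,\dots,y_{l-1}$. Thus $X_{j_l,i_l}$ enters $u_\lambda(y_l)$ with coefficient $c_{j_l}$ and does not enter the earlier values. Integrating out these variables for $l=p,\dots,1$ gives

$$\mathbb P\big(|u_\lambda(y_l)|\le\epsilon\text{ for }l=1,\dots,p\big)\le\prod_{l=1}^p\min\{1,\epsilon/c_{j_l}\}.$$

Let $S=\operatorname{meas}\{|u_\lambda|\le\epsilon\}$. Integration over the gaps $y_l-y_{l-1}$ yields $\mathbb E S^p\le p!\,\Theta^p$, where

$$\Theta:=\sum_{j\ge1}2^{1-j}\min\{1,\epsilon/c_j\}\le C\epsilon^{1/s}\log^2(1/\epsilon).$$

The last bound follows by splitting the sum at $2^j=\epsilon^{-1/s}$ and using $s>1$. Its constant depends only on $s$ and $\delta$. We conclude that $\mathbb E\exp(S/(2\Theta))\le2$, and so

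$$\mathbb P(S>2y\Theta)\le2e^{-y}\qquad(y>0).\tag{14}$$

For each $k$, choose a $(2^{-k-1}/M)$-net $\mathcal N_k$ of the ball $\{\|\lambda\|\le k\}$ with at most $e^{C_1k}$ points. Apply (14) at these points with $\epsilon=2^{-k}$ and $y=(C_1+1)k$. By the Borel–Cantelli lemma, almost surely

$$\operatorname{meas}\{|u_{\lambda'}|\le2^{-k}\}\le Ck^32^{-k/s}\qquad\text{for all large }k\text{ and all }\lambda'\in\mathcal N_k.$$

For any $\lambda$ and $k\ge\|\lambda\|$, the set $\{|u_\lambda|\le2^{-k-1}\}$ lies in one of these sets. $\square$

**Theorem 4.2** *Suppose Assumption 2.1 holds and $s>1$. For a dense set of $x^0\in C^s[0,1]$, method (3) satisfies*

$$\|\lambda^+-\lambda^*\|\le C\,\|\lambda-\lambda^*\|^{1+1/s}\log^3\frac1{\|\lambda-\lambda^*\|}$$

*near every regular solution $\lambda^*$, where $C$ and the neighborhood may depend on $\lambda^*$. If $s\le d$, these functions have $\operatorname{ord}(x^0)=1+1/s$, and (4) holds.*

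**Proof.** Apply Lemma 4.1 to an arbitrary $f\in C^s[0,1]$ and insert the result in (7). This gives the estimate and hence $\operatorname{ord}(x^0)\ge1+1/s$. For $s\le d$, Theorem 3.6 gives the reverse inequality for every $x^0\in C^s[0,1]$. $\square$

### 4.2 Minimum Norm Interpolation

We now consider three classical systems: the B-splines in (B), the monomials $1,t,\dots,t^{n-1}$, and the trigonometric system $\{1,\cos2\pi kt,\sin2\pi kt\mid1\le k\le N\}$. For the last one, $n=2N+1$ and $d=2N-1$.

**Theorem 4.3** *For each classical system with $d\ge2$, we have $\operatorname{ord}(0)=1+1/d$. Moreover, for every $s>1$,*

$$\max_{x^0\in C^s[0,1]}\operatorname{ord}(x^0)=1+\frac1{\min\{s,d\}}.$$

**Proof.** In view of Theorems 3.6 and 4.2, it remains to prove $\operatorname{ord}(0)\ge1+1/d$. Let $\lambda^*$ be regular and $u=(\lambda^*)^Ta$.

For splines, $u$ is a polynomial of degree at most $d$ on each knot interval. Hence $\operatorname{meas}\{0<|u|\le\epsilon\}=O(\epsilon^{1/d})$, and (7) gives the claim. The same argument applies to the other two systems if all zeros of $u$ in $[0,1]$ have multiplicity at most $d$.

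In the remaining case, $n-1=d+1$ is even and $u$ has a zero $\tau\in[0,1]$ of the maximal multiplicity $n-1$. Then

$$u=c\,(t-\tau)^{n-1}\qquad\text{or}\qquad u=c\,\big(1-\cos2\pi(t-\tau)\big)^N,$$

and regularity forces $c>0$. We show that the method terminates in two steps from all nearby points.

Choose $\epsilon_0>0$ so small that $a(t)^TV^{-1}a(t')>0$ for all $t,t'\in U:=\{u\le\epsilon_0\}$ and all $V$ with $\beta I\preceq V\preceq M^2I$. This is possible because $a$ is close to $a(\tau)$ on $U$. For $\lambda$ near $\lambda^*$, the weight $w$ in (6) is supported in $U$. Thus, for $t\in U$,

$$u_{\lambda^+}(t)-u(t)=\int_Uw(t')\,a(t)^TV^{-1}a(t')\,dt'\ge0.$$

Outside $U$ we have $u_{\lambda^+}>0$, since $\lambda^+$ is close to $\lambda^*$. So $uu_{\lambda^+}>0$ almost everywhere. The weight in the next step vanishes, and that step reaches $\lambda^*$. $\square$

This explains the improvement of the order $1+1/(2N)$ in [15]: at a zero of multiplicity $2N$, the iteration terminates.

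## 5 Quadratic Convergence

We say that $x^0$ has the *quadratic property* if, for every regular $\lambda^*$, method (3) with $b=F(\lambda^*)$ satisfies

$$\|\lambda^+-\lambda^*\|\le C\|\lambda-\lambda^*\|^2\tag{15}$$

for some $C$ and all $\lambda$ in a neighborhood of $\lambda^*$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. A function $g$ has modulus $\omega$ if $|g(t)-g(t')|\le\omega(|t-t'|)$ for all $t,t'$. By concavity, $\omega(\delta)/\delta$ either stays bounded or tends to infinity as $\delta\downarrow0$.

**Lemma 5.1** *If $\omega(\delta)/\delta\to\infty$, there is a function $g$ with modulus $\omega$ such that*

$$\operatorname{meas}\{|f+g|\le\epsilon\}\le C_L\,\epsilon$$

*for all $\epsilon>0$ and all $f$ with Lipschitz constant at most $L$.*

**Proof.** Let $\phi(t)=\operatorname{dist}(t,2\mathbb Z)$ and $\sigma_j=2^{j^2}$. Choose positive integers $\nu_j$, each dividing the next, so large that the numbers $c_j:=\sigma_j/\nu_j$ satisfy

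$$c_{j+1}\le c_j/2,\qquad c_j\le2^{-j}\omega(1/\nu_j).$$

This is possible because $\nu\,\omega(1/\nu)\to\infty$. Set

$$g(t):=\sum_{j\ge1}c_j\,\phi(\nu_jt).$$

Over a distance $\delta$, the $j$th term changes by at most $c_j\min\{\nu_j\delta,1\}\le c_j\omega(\delta)/\omega(1/\nu_j)\le2^{-j}\omega(\delta)$. So $g$ has modulus $\omega$.

Let $f_j$ be the sum of $f$ and the first $j$ terms of $g$. The numbers $\delta_j:=(L+\sum_{i<j}\sigma_i)/\sigma_j$ are summable. Fix $j_0$ with $\delta_j\le\frac12$ for all $j\ge j_0$, and consider only such $j$.

Call the intervals $[l/\nu_j,(l+1)/\nu_j]\subseteq[0,1]$ the *$j$-cells*. On each of them $f_j$ is strictly monotone, with difference quotients of absolute value at least $(1-\delta_j)\sigma_j$. Let $K_j$ be the maximum over $y\in\mathbb R$ of the number of $j$-cells $Q$ with $y\in f_j(Q)$. For every interval $Y$,

$$\operatorname{meas}f_j^{-1}(Y)\le\frac{K_j}{(1-\delta_j)\sigma_j}\operatorname{meas}Y.\tag{16}$$

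To estimate $K_{j+1}$, fix $y$ and put $Y=[y-c_{j+1},y]$. A $(j+1)$-cell on which $f_{j+1}$ takes the value $y$ must meet $f_j^{-1}(Y)$. For a $j$-cell $Q$, the set $Q\cap f_j^{-1}(Y)$ is an interval, and it meets at most

$$\nu_{j+1}\operatorname{meas}\big(Q\cap f_j^{-1}(Y)\big)+2$$

of the $(j+1)$-cells in $Q$.

The interval $f_j(Q)$ has length at least $c_j/2\ge c_{j+1}$. If it meets $Y$, it therefore contains an endpoint of $Y$. So at most $2K_j$ cells $Q$ contribute. Summing over them and using (16), we obtain

$$\frac{K_{j+1}}{\sigma_{j+1}}\le\frac{K_j}{\sigma_j}\Big(\frac1{1-\delta_j}+\frac{4\sigma_j}{\sigma_{j+1}}\Big).$$

The product of the factors in parentheses converges, and $K_{j_0}\le\nu_{j_0}$. Hence $K_j/\sigma_j$ is bounded in terms of $L$ and $g$. Since $f_j\to f+g$ uniformly, we have $\{|f+g|\le\epsilon\}\subseteq\{|f_j|\le2\epsilon\}$ for large $j$. Now apply (16). $\square$

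In the other direction, a single point of differentiability is an obstruction.

**Lemma 5.2** *Let $d\ge2$. If $x^0$ is differentiable at some $\tau\in I_0\setminus Z$, then (15) fails at some regular point, however the matrices $V$ are chosen.*

**Proof.** By (5), choose $\bar\lambda$ with $u_{\bar\lambda}(t)=o(|t-\tau|)$. Take $\mu$ from Lemma 3.5 with $m=2$. Choose a vector $v$ and a punctured neighborhood $U$ of $\tau$ such that $v^Ta\ge0$ on $[0,1]$, while $v^Ta\ge1$ and $\mu^Ta\neq0$ on $U$.

The sets $U\cap\{u_{\bar\lambda+R\mu}=0\}$ are disjoint for different $R$. We can therefore choose $R$ so that this set is null and $\lambda^*=\bar\lambda+R\mu$ is regular. The function $u=u_{\lambda^*}$ is $o(|t-\tau|)$, and hence

$$\epsilon^{-1}\operatorname{meas}\big(U\cap\{0<|u|<\epsilon\}\big)\to\infty\qquad\text{as }\epsilon\downarrow0.\tag{17}$$

For $\lambda=\lambda^*\pm\epsilon v$, formula (6) gives

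$$v^TV(\lambda^+-\lambda^*)=\int_0^1w\,v^Ta\,dt\ge\int_{U\cap\{0<\mp u<\epsilon\}}|u|\,dt.$$

If (15) held, these integrals would be $O(\epsilon^2)$. Then $\operatorname{meas}(U\cap\{\epsilon/2\le|u|<\epsilon\})=O(\epsilon)$. Summing over $\epsilon,\epsilon/2,\epsilon/4,\dots$ contradicts (17). $\square$

**Theorem 5.3** *Suppose Assumption 2.1 holds, and let $\omega$ be a modulus.*

*(a) If $\omega(\delta)/\delta\to\infty$, there is a function $g$ with modulus $\omega$, independent of the system $a$, such that $f+cg$ has the quadratic property for every Lipschitz function $f$ and every $c\neq0$.*

*(b) If $\omega(\delta)/\delta$ is bounded and $d\ge2$, no function with modulus $\omega$ has the quadratic property.*

**Proof.** For (a), apply Lemma 5.1 to the Lipschitz function $(f+(\lambda^*)^Ta)/c$ and use (7). In (b), the function is Lipschitz and thus differentiable almost everywhere, so Lemma 5.2 applies. $\square$

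**Illustration with convex interpolation.** We saw that $x^0(t)=t(1-t)$ limits the worst-case order to $3/2$ when $n\ge4$. Adding an arbitrarily small nonzero multiple of $g$ restores quadratic convergence at every regular solution, for all choices of knots at once.

## 6 Open Problems

Our results concern the worst case over $b$. The slow points of Theorem 3.6 satisfy tangency conditions, and we make no claim that they are typical. Three questions remain within this framework.

First, Theorems 3.6 and 4.2 have the same exponent, but the error bounds differ by a factor $\log^3(1/\|\lambda-\lambda^*\|)$. We do not know the smallest possible factor.

Second, for $s>d$ we have determined the best order only for the three classical systems. For a general analytic system with $d\ge3$, our results place it between $1+1/s$ and $1+1/d$.

Third, for Lipschitz $x^0$ and $d\ge2$, Lemma 5.2 rules out the uniform estimate (15). It does not produce a single Newton sequence that fails to converge quadratically, as Theorem 3.6 does for $s>1$. Whether such a sequence always exists is open.
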